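\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amssymb,amsmath}

\def\E{\mathbb{E}}
\def\I{\mathcal{I}}
\def\Rex{R_\mathrm{e}}
\def\xre{x_\mathrm{re}}
\def\epse{\epsilon_\mathrm{e}}
\def\epsi{\epsilon_\mathrm{i}}
\def\bmax{b_\mathrm{max}}
\def\head#1{\medskip\noindent\textit{#1}}

\begin{document}

\title{Ranking inhibitory inputs to leaky integrate-and-fire neurons\\ driven by shot noise with reversal potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Inhibition can be delivered tonically, as many weak events or as a few strong ones. The question of when one such input suppresses firing more than another, whatever the parameters of the receiving cell, is examined for the leaky integrate-and-fire model with two reversal potentials and independent Poissonian conductance impulses. For exponentially distributed excitation and a subthreshold resting potential, the Laplace transforms of the interspike interval are ordered in every such neuron if and only if the Laplace exponents of the inhibitory amplitudes are ordered. For excitation drawn from any mixture of exponentials, with subthreshold or suprathreshold drive, the firing rate is shown to be a non-increasing function of the rates at which inhibition relaxes the voltage moments. No other shape of excitatory distribution has this property at all amplitude scales. For these mixtures it follows that tonic inhibition minimises firing at fixed mean conductance, that the diffusion approximation of inhibition never underestimates firing, and that any number of subthreshold voltage moments gives attained upper and lower bounds on the rate. The optimality of tonic inhibition is shown to fail for the exponential integrate-and-fire model.
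\end{abstract}

\maketitle

\section{Introduction}

The effect of inhibition on a neuron is not set by its mean conductance alone. Inhibition has tonic and phasic forms \cite{Farrant2005}, and both simulations and dynamic-clamp experiments show that firing can increase when inhibitory events are synchronised \cite{Tiesinga2004,Person2012} or made unequal in size \cite{Wu2024}. Such observations are made for particular cells under particular excitatory drive. They raise a general question: when is one inhibitory input stronger than another for \emph{every} neuron that receives it?

For current-based synapses, the firing rate of the leaky integrate-and-fire (LIF) model is known when the amplitudes are exponentially distributed \cite{Richardson2010}. Olmi \textit{et al.} \cite{Olmi2017} extended this solution to general inhibition, with either exponential excitation or a constant suprathreshold current. A ranking can be read from their integral formula, and for four amplitude distributions they found that longer tails give lower rates at fixed input mean and variance. The closest result with reversal potentials is that of D'Onofrio, Patie and Sacerdote \cite{DOnofrio2024}. They solved a Jacobi diffusion with downward jumps and used the resulting series to order mean passage times by a Bernstein function of the input. Their model has no excitatory jumps, so the threshold is never overshot.

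When both synapse types have finite amplitudes and reversal potentials, the subthreshold moments remain accessible \cite{Becker2024} but the firing rate is much less so. Richardson \cite{Richardson2024} showed that exponentially distributed conductances reduce the master equation to differential form, and solved it numerically. The exponential distribution was chosen there for plausibility and tractability.

Here it is shown that this distribution and its mixtures are precisely the shapes of excitation for which inhibitory inputs can always be ranked by their action on the voltage moments. No formula for the firing rate is needed. The model, with instantaneous Poissonian synapses and a single inhibitory reversal potential, is defined in Section II and a comparison lemma is given in Section III. Section IV contains the results for the LIF model: a necessary and sufficient criterion for fluctuation-driven neurons with exponential excitation, a sufficient criterion for all mixtures of exponentials, its failure for all other shapes, and the resulting bounds on the rate. In Section V a counterexample is given for the exponential integrate-and-fire (EIF) model.

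\section{Dynamics of a neuron}

The voltage $v$ is measured by $x=(v-\epsi)/(\epse-\epsi)$, which places the inhibitory and excitatory reversal potentials at $0$ and $1$. Between synaptic events
\begin{equation}
\frac{dx}{dt}=\frac{x_0-x}{\tau}-gx, \label{drift}
\end{equation}
where $g\ge0$ is a tonic inhibitory conductance per unit capacitance. The resting potential $x_0\in[0,1]$ includes any constant drive. When $x$ exceeds a threshold $\theta<1$ a spike is fired and the voltage restarts from $\xre\in[0,\theta)$. The neuron is called \emph{fluctuation-driven} if $x_0<\theta$. The voltage with the threshold removed is called the \emph{free} voltage and is written $X_t$.

\subsection*{Excitatory shot noise}

Excitatory impulses arrive at a Poissonian rate $\Rex>0$. As in \cite{Richardson2024}, an impulse of integrated conductance $h>0$ takes $x$ to $1-(1-x)e^{-h}$. The conductances are independent, and $Q(h)$ is the probability of a value greater than $h$. An impulse arriving at a voltage $x<\theta$ therefore triggers a spike with probability
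\begin{equation}
G(x)=Q\left(\log\frac{1-x}{1-\theta}\right). \label{G}
\end{equation}
The distribution is a \emph{mixture of exponentials} if
\begin{equation}
Q(h)=\int p(d\beta)\,e^{-\beta h} \label{mix}
\end{equation}
for a probability measure $p$ on $(0,\infty)$. Examples are the exponential itself, gamma and Weibull distributions with shape parameter below one, and power-law tails $Q=(1+h/h_0)^{-\alpha}$. In what follows, a \emph{neuron} means a choice of $\tau$, $x_0$, $\xre$, $\theta$, $\Rex$ and $Q$.

\subsection*{Inhibitory barrages}

An inhibitory impulse of conductance $h$ takes $x$ to $(1-b)x$, where $b=1-e^{-h}$ is its amplitude. A \emph{barrage} is a pair $(g,\nu)$, where $\nu$ is any finite measure on $(0,1]$. Impulses with amplitude in $db$ arrive at the Poissonian rate $\nu(db)$, independently of the excitation.

The generator of the free voltage is
\begin{align}
L\varphi&=\frac{x_0-x}{\tau}\varphi'+\Rex(K\varphi-\varphi)+\I\varphi,\\
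\I\varphi(x)&=-gx\varphi'(x)+\int\nu(db)\,[\varphi(x-bx)-\varphi(x)],
\end{align}
where $K\varphi(x)$ is the average of $\varphi$ just after an excitatory impulse arriving at $x$. Inhibition acts simply on powers and on exponentials:
\begin{align}
\I x^n&=-\Phi(n)x^n, & \Phi(n)&=gn+\int\nu(db)\,[1-(1-b)^n], \label{Phi}\\
\I e^{zx}&=-\Psi(zx)e^{zx}, & \Psi(z)&=gz+\int\nu(db)\,[1-e^{-zb}]. \label{Psi}
\end{align}
Thus $\Phi(n)$ is the rate at which inhibition relaxes the $n$th voltage moment, with $\Phi(0)=0$, and $\Psi$ is the Laplace exponent of the amplitudes. They are related by $\Psi(z)=e^{-z}\sum_n\Phi(n)z^n/n!$. An inequality between two barrages that holds for all $\Phi(n)$ therefore also holds for $\Psi$.

\section{Comparison of two barrages}

Let $\sigma=\inf\{t:X_t>\theta\}$ be the time of the next spike. For $s\ge0$ define
\begin{equation}
T_s(x)=\E_x\int_0^\sigma dt\,e^{-st},
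\end{equation}
where $x$ is the starting voltage, so that $T_s=0$ above threshold. The steady-state rate is $r=1/T_0(\xre)$. For $s>0$, the quantity $1-sT_s(\xre)$ is the Laplace transform of the interspike interval.

Barrage 1 is said to \emph{dominate} barrage 2 for a given neuron if
\begin{equation}
T^{(1)}_s(\xre)\ge T^{(2)}_s(\xre)\quad\mbox{for all } s\ge0.
\end{equation}
This implies $r_1\le r_2$. By summing over successive intervals, it is equivalent to barrage 1 allowing no more spikes on average in any exponentially distributed time window that follows a spike.

For the rest of this section $Q$ is of the form (\ref{mix}). Each excitatory impulse then triggers a spike with probability at least $G(0)>0$, so $\sigma$ has an exponential tail and $T_s$ is bounded. If $T_s$ is continuously differentiable on $[0,\theta)$, conditioning on a short initial time interval gives the backward equation
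\begin{equation}
(s-L)T_s=1\quad\mbox{on } [0,\theta). \label{back}
\end{equation}
The following lemma is an instance of the standard method of comparing generators \cite{Bergenthum2007}.

\head{Lemma.} Suppose that $T^{(1)}_s$ is continuously differentiable and $(\I_1-\I_2)T^{(1)}_s\ge0$ on $[0,\theta)$. Then $T^{(1)}_s\ge T^{(2)}_s$ on $[0,\theta)$.

\head{Proof.} By Eq.~(\ref{back}), $(s-L_2)T^{(1)}_s\ge1$. Run the neuron with barrage 2 until the first time $\sigma_\delta$ that it exceeds $\theta-\delta$. Dynkin's formula and $T^{(1)}_s\ge0$ give
\begin{equation}
T^{(1)}_s(x)\ge\E^{(2)}_x\int_0^{\sigma_\delta}dt\,e^{-st}(s-L_2)T^{(1)}_s(X_t)\ge\E^{(2)}_x\int_0^{\sigma_\delta}dt\,e^{-st}.
\end{equation}
Almost surely no impulse lands exactly on $\theta$, and a trajectory that drifts up to $\theta$ crosses it at once. Hence $\sigma_\delta\uparrow\sigma$ as $\delta\to0$ and the result follows. $\square$

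\medskip
The problem has been reduced to finding the shape of $T_s(x)$, without necessarily finding its value.

\section{Leaky Integrate \& Fire model}

\subsection*{Exponentially distributed excitation}

The excitatory drive and firing regime of \cite{Richardson2024} are considered first. For these the ranking can be determined completely.

\head{Theorem 1.} Barrage 1 dominates barrage 2 for every fluctuation-driven neuron with exponentially distributed excitatory conductances if and only if
\begin{equation}
\Psi_1(z)\ge\Psi_2(z)\quad\mbox{for all } z>0. \label{critPsi}
\end{equation}

\head{Sufficiency.} Let $Q=e^{-\beta h}$, so that $G(x)=[(1-\theta)/(1-x)]^\beta$. For $s>0$ consider
\begin{equation}
\varphi(x)=\E_x\int_0^\infty dt\,e^{-st}(1-X_t)^{-\beta},\qquad 0\le x<1. \label{phi}
\end{equation}
To see that this is finite, let $V=(1-x)^{-\gamma}$ with $\max(\beta-1,0)<\gamma<\beta$. Because $\I V\le0$ and $x_0<1$,
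\begin{equation}
LV\le-\frac{\gamma}{\tau}\frac{x-x_0}{(1-x)^{\gamma+1}}+\frac{\Rex\gamma}{\beta-\gamma}V\le C-(1-x)^{-\beta}
\end{equation}
for some positive constant $C$. Dynkin's formula, stopped on leaving $[0,1-\delta]$ and with $\delta\to0$, gives $\varphi\le V+C/s$.

The integral (\ref{phi}) is now split at $\sigma$, as in the classical renewal argument \cite{Siegert1951}. Spikes occur only at excitatory impulses, with hazard $\Rex G(X_t)$, and so
\begin{equation}
\E_x e^{-s\sigma}=\Rex\,\E_x\int_0^\sigma dt\,e^{-st}G(X_t). \label{hazard}
\end{equation}
The conductance in excess of that needed to reach threshold is again exponential, and is independent of $\sigma$. Adding the parts before and after $\sigma$ gives, for $x<\theta$,
\begin{equation}
\varphi(x)=\left[\frac{1}{\Rex(1-\theta)^\beta}+K\varphi(\theta)\right]\E_x e^{-s\sigma}.
\end{equation}
For each realisation of the input the free voltage is affine in its initial value, $X_t=\xi_tx+\eta_t$ with $\xi_t\ge0$. On inserting $\Gamma(\beta)(1-X)^{-\beta}=\int_0^\infty dy\,y^{\beta-1}e^{-y}e^{yX}$ into Eq.~(\ref{phi}), it follows that
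\begin{equation}
T_s(x)=\frac1s-\int\rho(dz)\,e^{zx},\qquad 0\le x<\theta,
\end{equation}
for a non-negative measure $\rho$ on $[0,\infty)$, with the integral convergent for $x<1$. Equation (\ref{Psi}) now gives
\begin{equation}
(\I_1-\I_2)T^{(1)}_s(x)=\int\rho_1(dz)\,e^{zx}\,[\Psi_1(zx)-\Psi_2(zx)]\ge0
\end{equation}
and the Lemma applies. The case $s=0$ follows by taking the limit.

\head{Necessity.} Set $G=0$ above threshold. At short times $\E_x[G(X_t);t<\sigma]=G(x)+tLG(x)+o(t)$, so Eq.~(\ref{hazard}) gives
\begin{equation}
\E_x e^{-s\sigma}=\frac{\Rex G(x)}{s}+\frac{\Rex LG(x)}{s^2}+o(s^{-2})
\end{equation}
as $s\to\infty$. Dominance therefore requires $\I_1G\le\I_2G$ at $x=\xre$. However,
\begin{equation}
-\frac{\I G}{G}=\frac{g\beta x}{1-x}+\int\nu(db)\left[1-\left(1+\frac{bx}{1-x}\right)^{-\beta}\right],
\end{equation}
which tends to $\Psi(z)$ for neurons with $\xre=z/\beta$ and $\beta\to\infty$. $\square$

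\subsection*{Mixtures of exponentials}

The previous argument relied on the overshoot being independent of the spike time. This independence is generally lost when two exponentials are mixed, or when the threshold can also be reached by drift. A ranking nevertheless survives.

\head{Theorem 2.} Let the excitatory conductances be any mixture of exponentials, with $x_0$ on either side of threshold. For every barrage and every $s\ge0$,
\begin{equation}
T_s(x)=T_s(0)-\sum_{n\ge1}c_nx^n\quad\mbox{on } [0,\theta),\qquad\mbox{with all } c_n\ge0. \label{series}
\end{equation}
Consequently, barrage 1 dominates barrage 2 for every such neuron whenever
\begin{equation}
\Phi_1(n)\ge\Phi_2(n)\quad\mbox{for } n=1,2,\dots \label{critPhi}
\end{equation}

\medskip
The second statement follows from the first and the Lemma, because
\begin{equation}
(\I_1-\I_2)T^{(1)}_s=\sum_{n\ge1}c^{(1)}_n\,[\Phi_1(n)-\Phi_2(n)]\,x^n.
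\end{equation}
The first is an analogue of a theorem of Rogers \cite{Rogers1983} on L\'evy processes with completely monotone jump densities. That theorem rests on Wiener--Hopf factorisation, which is not available when jumps depend on voltage. The proof here counts sign changes instead, using the variation-diminishing idea from the theory of oscillation matrices \cite{Gantmacher2002} and planar networks \cite{Fomin2001}.

It is given first for a pure-jump model, in which the right-hand side of Eq.~(\ref{drift}) is set to zero and $Q=\sum_{j=1}^mp_je^{-\beta_jh}$ with distinct $\beta_j$ and positive $p_j$. The general case is a limit of such models, as proved in Appendix A.

\head{Differential form of the backward equation.} Write $T$ for $T_s$ and let
\begin{equation}
U_j(x)=\frac{\beta_j}{(1-x)^{\beta_j}}\int_x^\theta dy\,(1-y)^{\beta_j-1}T(y)
\end{equation}
be its average after an impulse of type $j$. These are backward counterparts of the synaptic fluxes of \cite{Richardson2024}, and can be differentiated in the same way. The backward equation on $[0,\theta]$ becomes
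\begin{equation}
(1-x)U_j'=\beta_j(U_j-T),\qquad (s+\Rex-\I)T=1+\Rex\sum_jp_jU_j, \label{system}
\end{equation}
with $U_j(\theta)=0$. Substituting $T=-\sum_{n\ge0}c_nx^n$ and $U_j=-\sum_{n\ge0}u_{j,n}x^n$ gives
\begin{equation}
(n+1)u_{j,n+1}=(n+\beta_j)u_{j,n}-\beta_jc_n,\qquad c_n=\kappa_n\Big(\sum_jp_ju_{j,n}-\frac{\delta_{n0}}{\Rex}\Big), \label{rec}
\end{equation}
where $\kappa_n=\Rex/(s+\Rex+\Phi(n))$. The only property of these numbers that will be used is $0<\kappa_n\le1$.

Let $u_n\in\mathbb{R}^m$ have components $u_{j,n}$. For any $u_0$ the recursion gives $|u_{n+1}|\le(1+C/n)|u_n|$ for $n\ge1$. The series therefore converge for $|x|<1$ and solve Eqs.~(\ref{system}).

The affine map $u_0\mapsto(U_j(\theta))_j$ is injective. Indeed, if two choices had the same image, the difference of their functions $T$, extended by zero above $\theta$, would be a bounded solution of $(s-L)T=0$ on $[0,\theta]$. It would vanish by Dynkin's formula, and so would the differences of the $U_j$. The map is therefore onto, and some $u_0$ meets the boundary conditions. Dynkin's formula identifies this solution with $T_s$. Note that $T(\theta)>0$, because a spike must wait for an impulse.

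\head{Reduction to tridiagonal form.} Let $B$ be the diagonal matrix of the $\beta_j$. Let $w$ be the vector with components $\sqrt{p_j\beta_j}$ and, for $n\ge1$, let $y_n$ have components $n\theta^{n-1}\sqrt{p_j/\beta_j}\,u_{j,n}$. Equations (\ref{rec}) become
\begin{equation}
y_{n+1}=A_ny_n,\qquad A_n=\frac{\theta}{n}\left(n+B-\kappa_nww^{\mathsf T}\right),\qquad c_n=\frac{\kappa_n}{n\theta^{n-1}}\,w\cdot y_n. \label{An}
\end{equation}
The first of Eqs.~(\ref{system}), evaluated at threshold, becomes
\begin{equation}
\sum_{n\ge1}y_n=\frac{T(\theta)}{1-\theta}\,w. \label{sumrule}
\end{equation}
Since $\sum_jp_j=1$, the Cauchy--Schwarz inequality gives $(w\cdot y)^2\le y\cdot By$ for every vector $y$. Each $A_n$ is therefore positive definite.

The vectors $w,Bw,\dots,B^{m-1}w$ are linearly independent because the $\beta_j$ are distinct and no component of $w$ vanishes. Orthonormalising them, with alternating signs, gives a basis whose first vector is $w/|w|$ and in which $B$ is a symmetric tridiagonal matrix $J$ with strictly negative entries next to the diagonal. In this basis $ww^{\mathsf T}$ affects only the top-left entry, so all the $A_n$ are tridiagonal with the same sign pattern.

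Write $y_n(1),\dots,y_n(m)$ for the components in the new basis. It must be shown that $y_n(1)\ge0$ for all $n$. For $m=1$ this is immediate from Eqs.~(\ref{An}) and (\ref{sumrule}), so let $m\ge2$.

\head{The last component changes sign at least $m-1$ times.} Zeros are ignored when counting sign changes. The $y_n$ decay geometrically, so the sums $S_k(j)=\sum_nn^ky_n(j)$ converge. For $j\ge2$ the recursion reads
\begin{equation}
n\,y_{n+1}(j)-\theta n\,y_n(j)=\theta\sum_{|l-j|\le1}J_{jl}\,y_n(l). \label{row}
\end{equation}
Multiplying by $n^k$ and summing gives
\begin{equation}
\sum_{n\ge1}\left[(n-1)^{k+1}-\theta n^{k+1}\right]y_n(j)=\theta\sum_{|l-j|\le1}J_{jl}S_k(l). \label{mom}
\end{equation}
It follows by induction that $S_k(j)=0$ whenever $j\ge k+2$. For $k=0$ this is Eq.~(\ref{sumrule}). If it holds up to order $k$, then for $j\ge k+3$ Eq.~(\ref{mom}) reduces to $(1-\theta)S_{k+1}(j)=0$.

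The sequence $y_n(m)$ is thus orthogonal to all polynomials in $n$ of degree at most $m-2$. It is not identically zero, since Eq.~(\ref{row}) would then make each earlier component vanish in turn, contrary to Eq.~(\ref{sumrule}). If it had at most $m-2$ sign changes, a polynomial with one non-integer root at each change would not be orthogonal to it. It therefore has at least $m-1$.

\head{The first component cannot change sign.} Choose any $N$ so large that $y_1(m),\dots,y_N(m)$ has at least $m-1$ sign changes. For $1\le n\le N$ form the list
\begin{equation}
\Omega_n=\big(y_N(1),\dots,y_{n+1}(1)\;\big|\;y_n(1),\dots,y_n(m)\;\big|\;y_{n+1}(m),\dots,y_N(m)\big).
\end{equation}
The list $\Omega_N$ has only $m$ entries, and so at most $m-1$ sign changes. To pass from $\Omega_{n+1}$ to $\Omega_n$, the two end entries of the middle block are duplicated and the block is then multiplied by $A_n^{-1}$.

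Duplication creates no sign change. The Cholesky factor of $A_n$ is bidiagonal, with positive diagonal and negative subdiagonal. By forward and back substitution, $A_n^{-1}$ can therefore be applied in steps. Each step rescales one entry by a positive factor, or replaces it by a positive combination of itself and a neighbour. The latter amounts to inserting the combination between the two entries and deleting the old one. The inserted number is zero or shares the sign of an adjacent entry, so no step increases the number of sign changes.

Hence $\Omega_1$ has at most $m-1$ sign changes, and its final segment $y_1(m),\dots,y_N(m)$ accounts for all of them. Its initial segment $y_N(1),\dots,y_1(1)$ has none. As $N$ is arbitrarily large and $\sum_ny_n(1)>0$, every $y_n(1)$ is non-negative. By Eq.~(\ref{An}), so is $c_n$ for every $n\ge1$. $\square$

\subsection*{Other excitatory distributions}

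The class of excitatory distributions in Theorem 2 is closed under rescaling of the amplitudes. Among such classes it is the largest possible, even if only firing rates are compared.

\head{Theorem 3.} Fix $\tau$, $\xre$ and $\theta$, and let $Q_0$ be the tail of a distribution on $(0,\infty)$ that is not a mixture of exponentials. For every sufficiently small $a>0$ there is a fluctuation-driven neuron with $Q(h)=Q_0(h/a)$, and a pair of barrages satisfying Eq.~(\ref{critPhi}), for which $r_1>r_2$.

\medskip
The proof is given in Appendix B. It uses the limit of sparse excitation, in which $r/\Rex$ tends to the average of $G$ over the voltage distribution produced by leak and inhibition alone.

The mechanism is clearest when all excitatory conductances are equal, so that $G$ is a step at some voltage $x_c$. Suppose that $0<x_c<x_0/(1+g\tau)$. Tonic inhibition then leaves the voltage within reach of threshold and $r/\Rex\to1$. Any inhibitory shot noise sometimes holds the voltage below $x_c$, and so gives a smaller limit.

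\subsection*{Inhibition with a given mean conductance}

For the remainder of this section the excitation is a mixture of exponentials. By Eq.~(\ref{series}) with $s=0$, an additional inhibitory impulse of conductance $h$, arriving at voltage $x$, delays the next spike on average by
\begin{equation}
T_0(xe^{-h})-T_0(x)=\sum_{n\ge1}c_nx^n\left(1-e^{-nh}\right).
\end{equation}
The delay is concave in $h$, with derivatives that alternate in sign. Three comparisons at equal mean conductance follow from Eq.~(\ref{critPhi}).

\head{Tonic inhibition gives the lowest rate.} Because $1-e^{-nh}\le nh$, a barrage of mean conductance $\bar g$ has $\Phi(n)\le\bar gn$, which is the value for tonic inhibition.

\head{Synchrony cannot lower the rate.} Suppose that streams of equal rate with conductances $h_1,\dots,h_k$ are made to coincide instead of arriving independently. No $\Phi(n)$ increases, because $1-e^{-n\sum_jh_j}\le\sum_j(1-e^{-nh_j})$.

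\head{Amplitude variability cannot lower the rate.} If each conductance is replaced by a random one with the same mean, no $\Phi(n)$ increases, by Jensen's inequality.

\subsection*{Inhibition with given voltage moments}

Suppose now that the neuron is known, that inhibitory amplitudes do not exceed some $\bmax\le1$, and that the barrage is otherwise known only through the first $N$ steady-state moments of the free voltage. Stationarity gives
\begin{equation}
\Phi(n)\langle X^n\rangle=\left\langle(L-\I)x^n\big|_{x=X}\right\rangle.
\end{equation}
Here $(L-\I)x^n$ is a polynomial of degree $n$ that has a negative leading coefficient and does not depend on the barrage. The first $N$ voltage moments therefore determine, and are determined by, $\Phi(1),\dots,\Phi(N)$. In terms of the measure $\mu(db)=g\delta_0(db)+b\,\nu(db)$ on $[0,\bmax]$,
\begin{equation}
\Phi(n)=\int\mu(db)\sum_{k=0}^{n-1}(1-b)^k. \label{mu}
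\end{equation}
The same information is thus carried by the moments $\mu_0,\dots,\mu_{N-1}$ of $\mu$.

The Markov--Krein theorem \cite{Karlin1966} associates with these moments two finitely supported measures $\mu^\pm$ on $[0,\bmax]$, the upper and lower principal representations. Both have the given moments. For every $\mu$ with those moments and every smooth $\varphi$ with $\varphi^{(N)}\ge0$,
\begin{equation}
\int\varphi\,d\mu^-\le\int\varphi\,d\mu\le\int\varphi\,d\mu^+. \label{MK}
\end{equation}
If the moments determine $\mu$, then $\mu^\pm=\mu$. Each of $\mu^\pm$ defines a barrage, with firing rate denoted by $r^\pm$.

\head{Theorem 4.} For a neuron with excitation of the form (\ref{mix}), every barrage with amplitudes at most $\bmax$ and with the given first $N$ free-voltage moments satisfies
\begin{equation}
r^-\le r\le r^+\quad(N\mbox{ odd}),\qquad r^+\le r\le r^-\quad(N\mbox{ even}).
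\end{equation}
Both bounds are attained. The extremal barrages depend only on $\Phi(1),\dots,\Phi(N)$ and $\bmax$.

\head{Proof.} The polynomial in Eq.~(\ref{mu}), multiplied by $(-1)^N$, has a non-negative $N$th derivative on $[0,1]$. By Eq.~(\ref{MK}), $\Phi^-\le\Phi\le\Phi^+$ for even $N$, with the reverse for odd $N$. Theorem 2 gives the bounds, and the barrages $\mu^\pm$ are themselves admissible. $\square$

\head{Given mean and variance.} For $N=2$ the fixed quantities are $\mu_0=g+\int b\,\nu(db)$ and $\mu_1=\int b^2\nu(db)$, the latter taken to be non-zero. The highest firing rate is produced by identical impulses of amplitude $\mu_1/\mu_0$ arriving at rate $\mu_0^2/\mu_1$. The lowest is produced by a tonic conductance $\mu_0-\mu_1/\bmax$ together with impulses of amplitude $\bmax$ at rate $\mu_1/\bmax^2$.

The role of amplitude variability is therefore reversed once the voltage variance is held fixed. This agrees with the examples computed for current-based synapses in \cite{Olmi2017}.

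\head{Diffusion approximation.} Treating inhibition as Gaussian, while keeping the excitatory shot noise, replaces $\I$ by
\begin{equation}
\I_D\varphi=-\mu_0x\varphi'+\tfrac12\mu_1x^2\varphi''.
\end{equation}
Equation (\ref{series}) gives $T_s'''\le0$, so $(\I-\I_D)T_s\ge0$ by Taylor's theorem. The proof of the Lemma applies with the jump diffusion as the second process, since $T_s$ is smooth and a diffusion that reaches $\theta$ also crosses it at once. The approximate firing rate is therefore never lower than the true one.

\section{Exponential Integrate \& Fire model}

The ranking does not extend to the EIF model \cite{Fourcaud2003}, as a phase-response calculation shows. Let the voltage obey $dv/dt=f(v)$ in the absence of synaptic input, with $f$ smooth and positive from $\epsi$ up to threshold and with the reset above $\epsi$. Take $\Rex=0$ at first. The time taken to advance by $d\ell$ in the variable $\ell=\log x$ is $Z\,d\ell$, where $Z=(v-\epsi)/f(v)$.

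A weak tonic conductance $g$ lengthens the interspike interval by
\begin{equation}
g\int d\ell\,Z(\ell)^2+O(g^2),
\end{equation}
where the integral runs from reset to threshold. Impulses of conductance $h$ at rate $g/h$ have the same mean conductance. Each shifts $\ell$ down by $h$ and causes a delay of at most $h\max Z$. Intervals containing two or more impulses therefore contribute $O(g^2)$, and the mean interval is lengthened by
\begin{equation}
\frac gh\int d\ell\,Z(\ell)\int_0^hdu\,Z(\ell-u)+O(g^2).
\end{equation}
The coefficient of $g$ exceeds that of the tonic case by
\begin{equation}
\frac h4\left(Z_\mathrm{re}^2-Z_\mathrm{th}^2\right)+O(h^2),
\end{equation}
where $Z$ is evaluated at reset and threshold. If $Z_\mathrm{re}>Z_\mathrm{th}$, taking first $h$ and then $g$ small makes shot noise strictly more effective than tonic inhibition. This persists with exponentially distributed excitation at small $\Rex>0$. Indeed, excitation can only advance a spike, and it leaves the interval unchanged with probability tending to one, so the mean intervals are continuous at $\Rex=0$.

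For the LIF model $Z$ increases with voltage, so this cannot occur. For the EIF model with a constant drive $v_0$,
\begin{equation}
\tau f(v)=v_0-v+\delta_\mathrm{T}\,e^{(v-v_\mathrm{T})/\delta_\mathrm{T}}.
\end{equation}
The parameters of \cite{Richardson2024} are $\delta_\mathrm{T}=1$\,mV, $v_\mathrm{T}=10$\,mV and $\epsi=-10$\,mV, with reset at $5$\,mV and threshold at $20$\,mV. For $v_0=15$\,mV they give $f>0$, $Z_\mathrm{re}\simeq1.5\tau$ and $Z_\mathrm{th}\simeq0.0014\tau$. Tonic inhibition is therefore not the most effective input for this neuron.

\section{Discussion}

Conditions were obtained under which one Poissonian inhibitory input suppresses the firing of an LIF neuron at least as much as another, independently of the leak, threshold, reset and excitatory rate. For fluctuation-driven neurons with exponential excitation, Eq.~(\ref{critPsi}) is necessary and sufficient for dominance. For all mixtures of exponentials Eq.~(\ref{critPhi}) is sufficient, and no other shape shares this property at every scale.

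The earlier comparisons \cite{Olmi2017,DOnofrio2024} came from explicit solutions in which the overshoot is absent or memoryless. Theorem 2 requires neither. It covers long-tailed excitation, and also neurons in which both drift and impulses cause spikes, a case left unsolved in \cite{Olmi2017}.

The ranking passes to inhibitory networks of such neurons in the Poissonian mean-field approximation. There $\Phi=r\phi$, where $\phi$ is fixed by the connectivity and weights. If $\phi_1\ge\phi_2$, self-consistent rates must obey $r_1\le r_2$, since $r_1>r_2$ would give $\Phi_1\ge\Phi_2$ and contradict Theorem 2. In this approximation, concentrating a fixed total conductance into proportionally fewer and stronger synapses cannot lower the steady-state network rate.

Some questions remain open. The necessity in Theorem 1 uses the whole Laplace transform of the interval, and a weaker condition may suffice for rates alone. It has not been shown that Eq.~(\ref{critPhi}) is necessary for the class of mixtures. Log-normal excitatory weights fall under Theorem 3, but the violations constructed there need sparse excitation, and their size at physiological rates is unknown. Finally, the proofs use instantaneous synapses and a single inhibitory reversal potential. It would be of interest to know what remains of the ranking when inhibition is temporally filtered.

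\section*{APPENDIX A: RESTORING THE LEAK}

Equation (\ref{series}) is here extended from pure-jump models with finitely many exponentials to the general case. The drift in Eq.~(\ref{drift}) is the sum of a tonic excitatory and a tonic inhibitory conductance:
\begin{equation}
g_\mathrm{e}(1-x)-g_\mathrm{i}x,\qquad g_\mathrm{e}=\frac{x_0}{\tau},\qquad g_\mathrm{i}=g+\frac{1-x_0}{\tau}.
\end{equation}
In the $k$th approximating model these terms are replaced by additional excitatory and inhibitory impulses at rates $kg_\mathrm{e}$ and $kg_\mathrm{i}$, with exponential conductances of mean $1/k$.

The original impulses are kept. Each original excitatory conductance can be written $\zeta/\beta$, with $\zeta$ a unit exponential variable and $\beta$ drawn from $p$. It is replaced by $\zeta/\beta^{(k)}$, where $\beta^{(k)}$ takes finitely many values and tends to $\beta$. Every approximating model is then of the type treated in Section IV.

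\head{Convergence of trajectories.} The added impulses have mean amplitude $1/(k+1)$ and mean-square amplitude below $2/k^2$. Between original impulses, the approximating voltage therefore obeys Eq.~(\ref{drift}) with its right-hand side multiplied by $k/(k+1)$, plus a martingale of variance $O(t/k)$. The original impulses are finite in number on bounded time intervals, and act by affine maps that converge. By the inequalities of Doob and Gronwall, the free trajectories converge in probability, uniformly on bounded time intervals.

\head{Convergence of spike times.} Indicate the threshold by a superscript and take a small $\delta>0$. For as long as the two trajectories stay within $\delta$ of each other, the approximating one cannot exceed $\theta+\delta$ before the true one exceeds $\theta$. It must have done so by the time the true one exceeds $\theta+2\delta$. The original excitatory impulses give all these times an exponential tail bound that is uniform in $x$, in large $k$ and in small $\delta$. Hence, on $[0,\theta)$,
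\begin{equation}
T_s^{\theta}\le\liminf_{k\to\infty}T_{s,k}^{\theta+\delta}\le\limsup_{k\to\infty}T_{s,k}^{\theta+\delta}\le T_s^{\theta+2\delta}, \label{sandwich}
\end{equation}
with all the functions bounded by one constant $C$. Because $\sigma$ was defined by a strict inequality, $\sigma^{\theta+2\delta}\downarrow\sigma^\theta$ as $\delta\to0$, and so $T_s^{\theta+2\delta}\to T_s^\theta$.

\head{Closure.} Consider the functions of the form (\ref{series}) that take values in $[0,C]$ on $[0,\theta)$. Their coefficients obey $0\le c_n\le C\theta^{-n}$. By a diagonal argument, any sequence of them has a subsequence converging pointwise to another such function. Equation (\ref{sandwich}) thus provides one lying between $T_s^\theta$ and $T_s^{\theta+2\delta}$. A second extraction as $\delta\to0$ shows that $T_s^\theta$ is itself of this form. This completes the proof of Theorem 2. $\square$

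\section*{APPENDIX B: SPARSE EXCITATION}

Theorem 3 is proved using two theorems of Bernstein \cite{Widder1941}. First, a function on an open interval whose forward differences of all orders $k\ge0$ are non-negative is smooth and has non-negative derivatives. Second, a function on $(0,\infty)$ whose $k$th differences multiplied by $(-1)^k$ are non-negative, for all $k\ge0$, is the Laplace transform of a non-negative measure.

Time is measured in units of $\tau$. Suppose that at some scale $a$ Eq.~(\ref{critPhi}) implies $r_1\le r_2$ for all $x_0<\theta$ and all $\Rex$. It will be shown that every derivative of $G$ is then non-negative on $(0,\theta)$. Since $G$ is non-decreasing it is differentiable almost everywhere. Let $x_0\in(0,\theta)$ be a point of differentiability.

\head{The limit $\Rex\to0$.} Consider a barrage $(0,\varepsilon\nu)$, where $\nu$ has total mass $|\nu|>0$ and is regarded as a measure in $q=1-b$. Let $Y\le x_0$ be the stationary voltage under leak and inhibition alone. Conditioning on the latest inhibitory impulse gives the equality in distribution
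\begin{equation}
Y=x_0-(x_0-qY')e^{-t}. \label{Y}
\end{equation}
Here $Y'$ is a copy of $Y$, $q$ has distribution $\nu/|\nu|$, $t$ is exponential with rate $\varepsilon|\nu|$, and the three are independent. In particular $Y$ has no atoms.

Drive the full neuron with the same inhibitory impulses. Resets occur only at excitatory impulses, so its voltage differs from $Y$ by at most $e^{-t_\mathrm{e}}$, where $t_\mathrm{e}$ is the time since the latest excitatory impulse. This difference tends to zero in probability as $\Rex\to0$. In the steady state $r=\Rex\langle G(x)\rangle$, and $G$ is bounded with at most countably many discontinuities. Hence
\begin{equation}
r/\Rex\to\E\,G(Y). \label{sparse}
\end{equation}

\head{The limit $\varepsilon\to0$.} From Eq.~(\ref{Y}),
\begin{equation}
G(x_0)-\E\,G(Y)=\varepsilon\int\nu(dq)\,\E\int_0^\infty dt\,e^{-\varepsilon|\nu|t}\left[G(x_0)-G\big(x_0-(x_0-qY')e^{-t}\big)\right].
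\end{equation}
Differentiability at $x_0$ bounds the square bracket by a constant times $e^{-t}$. Also $Y'\to x_0$ in probability as $\varepsilon\to0$. Dominated convergence and a change of variable give
\begin{equation}
G(x_0)-\E\,G(Y)=\varepsilon\int\nu(dq)\,W(q)+o(\varepsilon),\qquad W(q)=\int_q^1du\,\frac{G(x_0)-G(x_0u)}{1-u}. \label{W}
\end{equation}

\head{Choice of barrages.} Let $\Lambda$ be the signed measure that represents a forward difference of order $k\ge1$ at points of $(0,1)$. Let $\nu_2$ and $\nu_1$ be its positive and negative parts. Then
\begin{equation}
\Phi_1(n)-\Phi_2(n)=\varepsilon\int\Lambda(dq)\,q^n\ge0,
\end{equation}
so $r_1\le r_2$ by assumption. Equations (\ref{sparse}) and (\ref{W}) give $\int W\,d\Lambda\le0$. The non-negative function $W(0)-W(q)$ therefore has non-negative differences of all orders, and by Bernstein's first theorem it is smooth with non-negative derivatives.

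It follows that $G$ agrees almost everywhere on $(0,x_0)$ with a smooth function. Being monotone, it agrees everywhere. As $x_0$ can be arbitrarily close to $\theta$, the function $G$ is smooth on $(0,\theta)$ and the argument applies to every $x_0$ in that interval. Differentiating
\begin{equation}
-W'(q)=x_0\int_0^1du\,G'\big(x_0-x_0(1-q)u\big)
\end{equation}
$k$ times and letting $q\to1$ gives $G^{(k+1)}(x_0)\ge0$, as claimed.

\head{The limit $a\to0$.} Substituting $x=\theta-a(1-\theta)h$ in Eq.~(\ref{G}) shows that
\begin{equation}
Q_0\left(\frac{\log(1+ah)}{a}\right),\qquad 0<h<\frac{\theta}{a(1-\theta)},
\end{equation}
is smooth with derivatives of alternating sign. If Theorem 3 were false, this would hold along a sequence $a\to0$. Then $Q_0$ would be continuous and, as the pointwise limit of these functions, would have differences of alternating sign. By Bernstein's second theorem it would be the Laplace transform of a non-negative measure. Since $Q_0(0^+)=1$ and $Q_0(\infty)=0$, this would be a probability measure on $(0,\infty)$, contrary to the hypothesis on $Q_0$. $\square$

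\begin{thebibliography}{99}

\bibitem{Farrant2005} M. Farrant and Z. Nusser, Nat. Rev. Neurosci. \textbf{6}, 215 (2005).

\bibitem{Tiesinga2004} P. H. Tiesinga, J.-M. Fellous, E. Salinas, J. V. Jos\'e and T. J. Sejnowski, J. Physiol. (Paris) \textbf{98}, 296 (2004); arXiv:q-bio/0503019.

\bibitem{Person2012} A. L. Person and I. M. Raman, Nature \textbf{481}, 502 (2012).

\bibitem{Wu2024} S. Wu, A. Wardak, M. M. Khan, C. H. Chen and W. G. Regehr, eLife \textbf{13}, e89095 (2024).

\bibitem{Richardson2010} M. J. E. Richardson and R. Swarbrick, Phys. Rev. Lett. \textbf{105}, 178102 (2010).

\bibitem{Olmi2017} S. Olmi, D. Angulo-Garcia, A. Imparato and A. Torcini, Sci. Rep. \textbf{7}, 1577 (2017); arXiv:1703.04500.

\bibitem{DOnofrio2024} G. D'Onofrio, P. Patie and L. Sacerdote, SIAM J. Appl. Math. \textbf{84}, 189 (2024); arXiv:2205.08237.

\bibitem{Becker2024} L. A. Becker, B. Li, N. J. Priebe, E. Seidemann and T. Taillefumier, Phys. Rev. X \textbf{14}, 011021 (2024); arXiv:2304.09280.

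\bibitem{Richardson2024} M. J. E. Richardson, Phys. Rev. E \textbf{109}, 024407 (2024); arXiv:2403.07670.

\bibitem{Bergenthum2007} J. Bergenthum and L. R\"uschendorf, Ann. Probab. \textbf{35}, 228 (2007).

\bibitem{Siegert1951} A. J. F. Siegert, Phys. Rev. \textbf{81}, 617 (1951).

\bibitem{Rogers1983} L. C. G. Rogers, Proc. London Math. Soc. \textbf{47}, 177 (1983).

\bibitem{Gantmacher2002} F. R. Gantmacher and M. G. Krein, \textit{Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems} (AMS Chelsea, Providence, 2002).

\bibitem{Fomin2001} S. Fomin, Trans. Amer. Math. Soc. \textbf{353}, 3563 (2001).

\bibitem{Karlin1966} S. Karlin and W. J. Studden, \textit{Tchebycheff Systems: With Applications in Analysis and Statistics} (Interscience, New York, 1966), Chaps. II and III.

\bibitem{Fourcaud2003} N. Fourcaud-Trocm\'e, D. Hansel, C. van Vreeswijk and N. Brunel, J. Neurosci. \textbf{23}, 11628 (2003).

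\bibitem{Widder1941} D. V. Widder, \textit{The Laplace Transform} (Princeton University Press, Princeton, 1941), Chap. IV.

\end{thebibliography}

\end{document}
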